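# In the Vasicek Model, the Expansion around Log Utility Converges If and Only If the Market Is Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infinite horizon investment and consumption problem is studied, with one stock of constant drift and volatility and a Vasicek interest rate whose correlation with the stock is $\rho$. For log utility the value function is explicit and does not depend on $\rho$. For the HARA utility $(C^\gamma-1)/\gamma$ it has an expansion in powers of $\gamma$, with polynomial coefficients, which starts from the log value. We prove that this expansion has a positive radius of convergence if and only if $|\rho|=1$. When $|\rho|<1$, its coefficients satisfy $\limsup(|V_n|/n!)^{1/n}=K>0$ at every initial state. The constant $K$ is given explicitly by the smallest complex zero of an incomplete gamma function, and is the same for all $|\rho|<1$. For small $\gamma$ of either sign, the value function is the Borel sum of the divergent series. The same results hold for the optimal consumption rate.

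**Keywords:** Portfolio optimization, log utility, incomplete markets, dynamic programming equations, divergent series.

## 1 Introduction

In Merton's problem an investor divides wealth between a stock and a bank account and consumes over time. If the interest rate is random and cannot be hedged, the dynamic programming equation (DPE) is nonlinear, and in general no explicit solution is known. Log utility is the exception. Pang [P2] solved that case for a class of interest rate diffusions and found an explicit value function for the Vasicek model. He observed that the correlation $\rho$ drops out of the answer, so that a log investor cannot tell a complete market from an incomplete one.

Log utility is the member $\gamma=0$ of the HARA family. In the Vasicek model, the computation in Section 5 of [P2] can be continued to all orders in $\gamma$, and each order is a finite linear system for the coefficients of a polynomial. This gives a formal solution $\sum V_n(x,r)\gamma^n$ of the HARA problem for every $\rho$. We ask whether this series converges, and whether it can detect the incompleteness that its first term ignores.

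The series converges near $\gamma=0$ when $|\rho|=1$. When $|\rho|<1$ we show that, for every wealth $x$ and interest rate $r$,

$$\limsup_{n\to\infty}\left(\frac{|V_n(x,r)|}{n!}\right)^{1/n}=K\equiv\frac{\sigma_2^2}{4k^2\sigma_1^2\,\mu}.\tag{1.1}$$

Here $\sigma_1,\sigma_2$ are the volatilities of the stock and the rate, and $k$ is the speed of mean reversion. With $\beta$ the discount rate, $\mu$ is the smallest modulus of a zero of

$$m(z)=\nu_0\int_0^1t^{\nu_0-1}e^{-zt}dt,\qquad \nu_0=\frac{\beta}{2k}.\tag{1.2}$$

Thus any amount of unhedgeable rate risk destroys analyticity in the risk aversion at log utility. The series still determines the value function for small $|\gamma|$: a suitable truncation has exponentially small error, and Borel summation is exact.

The HARA problem with a stochastic interest rate was treated by sub- and supersolutions in Fleming and Pang [F-P] and Pang [P1]. Guasoni and Wang [GW] and Gutekunst, Herdegen and Hobson [GHH] give bounds, existence and verification results for more general factor models. Wachter [W] solved a complete Gaussian model in closed form, and the convergent half of our result follows from a formula of her type.

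Expansions around log utility were developed as an approximation method by Kogan and Uppal [KU]. Nutz [N] proved, on a finite horizon, that optimal policies converge as $\gamma\to0$. Mostovyi, Sîrbu and Zariphopoulou [MSZ] study analyticity in the initial wealth. Mostovyi and Zariphopoulou [MZ] obtain convergent expansions for affine perturbations of the inverse marginal utility, in stochastically dominant markets. Lewis and Pirjol [LP] proved divergence of a different financial series, the short maturity expansion of the SABR model. To our knowledge, convergence of the expansion around log utility has not been decided before for an incomplete Gaussian model with consumption.

Our reduction of the DPE combines the power transformation of Zariphopoulou [Z] with the long run change of measure used in [FlSh, GR]. We then solve the equation for complex $\gamma$ and compare solutions on overlapping sectors, a method from singular perturbation theory; see [CRSS]. That method bounds the coefficients from above. The main work is the matching lower bound. For complex $\gamma$ the wealth-consumption ratio approaches zero at interest rates of size $|\gamma|^{-1/2}$, and incompleteness puts a fractional power of this ratio into the equation. We compute the exponentially small effect of the resulting branching. The mechanism resembles the singularities found by Griffiths [G] in random magnets.

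Section 2 formulates the problem. Section 3 puts the DPE in a normal form and collects estimates. Section 4 constructs the value function and its expansion. Section 5 computes the effect of a complex zero, and Section 6 proves the main theorem. Section 7 discusses extensions.

## 2 Problem Formulation

Let $w_1,w_2$ be independent Brownian motions. The stock has drift $b$ and volatility $\sigma_1$ and is driven by $w_1$. The interest rate and the wealth satisfy

$$dr_t=-k(r_t-\bar r)dt+\sigma_2\big(\rho\,dw_{1,t}+\sqrt{1-\rho^2}\,dw_{2,t}\big),\qquad r_0=r,\tag{2.1}$$

$$dx_t=x_t[r_t+(b-r_t)u_t-c_t]dt+\sigma_1u_tx_t\,dw_{1,t},\qquad x_0=x>0.\tag{2.2}$$

Throughout, $\beta,k,\sigma_1,\sigma_2>0$, $b,\bar r\in\mathbf R$ and $|\rho|\le1$ are fixed. We write $\theta(r)=(b-r)/\sigma_1$. A control $(u,c)$ is admissible if it is progressively measurable, $c\ge0$, and $\int_0^T(u_t^2+c_t)dt<\infty$ almost surely for all $T$. The value function is

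$$V^\gamma(x,r)=\sup_{u,c}E\int_0^\infty e^{-\beta t}U_\gamma(c_tx_t)dt,\qquad U_\gamma(C)=\frac{C^\gamma-1}{\gamma},\quad U_0=\log .\tag{2.3}$$

For $\gamma=0$, Pang [P2] showed that the policy $u=\theta/\sigma_1$, $c=\beta$ has expected utility $\beta^{-1}\log x+W(r)$, where $W$ is the quadratic polynomial solving

$$\tfrac12\sigma_2^2W''-k(r-\bar r)W'-\beta W+\beta^{-1}\left(\tfrac12\theta^2+r\right)+\log\beta-1=0.\tag{2.4}$$

He proved its optimality in a class with bounded $c$. Theorem 4.1 shows that it is also optimal in our class.

For $\gamma\ne0$ we try $V^\gamma=(x^\gamma G(r)-\beta^{-1})/\gamma$. After maximizing over the controls, the DPE becomes

$$\beta G=\frac{\gamma(\theta G+\rho\sigma_2G')^2}{2(1-\gamma)G}+\gamma rG-k(r-\bar r)G'+\tfrac12\sigma_2^2G''+(1-\gamma)G^{-\gamma/(1-\gamma)}.\tag{2.5}$$

Put $G=F^{1-\gamma}$ and $\delta=\gamma(1-\rho^2)$. Then

$$\tfrac12\sigma_2^2\left(F''-\delta\frac{F'^2}{F}\right)+b_\gamma F'-Q_\gamma F+1=0,\tag{2.6}$$

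where

$$b_\gamma=-k(r-\bar r)+\frac{\gamma\rho\sigma_2\theta}{1-\gamma},\qquad Q_\gamma=\frac1{1-\gamma}\left[\beta-\gamma r-\frac{\gamma\theta^2}{2(1-\gamma)}\right].$$

The candidate policy is

$$u^*=\frac1{\sigma_1}\left[\frac{\theta}{1-\gamma}+\rho\sigma_2\frac{F'}F\right],\qquad c^*=\frac1F.\tag{2.7}$$

## 3 Properties of the Dynamic Programming Equation

From now on $\gamma$ is small and may be complex. Limits and the symbols $O,o$ refer to $\gamma\to0$. In estimates, $C$ and $c$ are positive constants independent of $\gamma$, and $X\asymp Y$ means $cY\le X\le CY$.

**Lemma 3.1** *Let $\kappa=\delta/(1-\delta)$ and $\epsilon_1=\sigma_2^2/(4k^2\sigma_1^2)$. There are functions $\lambda,\nu,\epsilon,B$ of $\gamma$, and a variable $y=y(r,\gamma)$ affine in $r$, with the following properties. They are holomorphic near $\gamma=0$ and real for real $\gamma$, and*

$$\lambda(0)=\beta,\quad\nu(0)=\nu_0,\quad\epsilon=\epsilon_1\gamma+O(\gamma^2),\quad y(r,0)=\sqrt k\,(r-\bar r)/\sigma_2 .$$

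*With $g(y)=e^{-\epsilon(y+B)^2}$, the substitution*

$$F(r)=\frac{1-\delta}{\lambda}\,\frac{v(y)^{1+\kappa}}{g(y)}\tag{3.1}$$

*transforms (2.6) into*

$$Lv+4\nu g\,v^{-\kappa}=0,\qquad Lv\equiv v''-2yv'-4\nu v.\tag{3.2}$$

**Proof.** The function $H=F^{1-\delta}$ solves

$$\tfrac12\sigma_2^2H''+b_\gamma H'-(1-\delta)Q_\gamma H+(1-\delta)H^{-\kappa}=0.$$

Choose $p(r)=p_2r^2+p_1r$ and $\lambda$ so that

$$\tfrac12\sigma_2^2(p''+p'^2)+b_\gamma p'-(1-\delta)Q_\gamma=-\lambda .$$

Comparing the coefficients of $r^2,r,1$ and using the implicit function theorem, we get a holomorphic solution with $p_2=\gamma/(4k\sigma_1^2)+O(\gamma^2)$, $p_1=O(\gamma)$ and $\lambda(0)=\beta$. Write $b_\gamma+\sigma_2^2p'=-\hat k(r-\hat r)$, and set $y=\hat k^{1/2}(r-\hat r)/\sigma_2$ and $\nu=\lambda/(2\hat k)$. Since $p_2$ has a simple zero at $\gamma=0$, we can write $(1+\kappa)p=\epsilon(y+B)^2+p_0$ with holomorphic $\epsilon,B,p_0$. Finally put $H=[(1-\delta)e^{-p_0}/\lambda]^{1-\delta}e^pv$. As $(1-\delta)(1+\kappa)=1$, this gives (3.1) and (3.2). **Q.E.D.**

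The market is complete exactly when $\kappa\equiv0$. By the Gaussian transition law of the Ornstein-Uhlenbeck process, the linear equation $L\bar v+4\nu g=0$ has the solution

$$\bar v(y)=\nu\int_0^1\frac{t^{\nu-1}}{\sqrt{1+\epsilon(1-t)}}\exp\left(-\frac{\epsilon(y\sqrt t+B)^2}{1+\epsilon(1-t)}\right)dt.\tag{3.3}$$

Regard $\gamma$ as a function of $\epsilon=\eta^2$. Then (3.3) shows that

$$\bar v(y)=\Phi(\eta y,\eta),\qquad\Phi(w,0)=m(w^2),\qquad\Phi(-w,\eta)=\Phi(w,-\eta),\tag{3.4}$$

where $\Phi$ is holomorphic for $w\in\mathbf C$ and small $\eta$. Let $m_\nu$ be (1.2) with $\nu$ in place of $\nu_0$. Integration by parts gives

$$zm_\nu'+\nu m_\nu=\nu e^{-z}.\tag{3.5}$$

**Lemma 3.2** *The function $m$ has zeros, and they are simple and non-real. There is $\alpha\in(0,1/6)$ such that, for $\nu$ near $\nu_0$, $m_\nu$ has no zero in $\Sigma_\pm=\{|z|\le3\alpha\}\cup\{|\arg(\pm z)|\le3\alpha\}$. Uniformly for such $\nu$, the functions*

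$$\log m_\nu+\nu\log(1+z)\ \text{ on }\Sigma_+,\qquad\log m_\nu+z+\log(1-z)\ \text{ on }\Sigma_-$$

*have $j$-th derivatives bounded by $C(1+|z|)^{-j}$, $j=0,1,2$.*

**Proof.** By Laplace's method, as $z\to\infty$ we have $m_\nu\sim\Gamma(\nu+1)z^{-\nu}$ in $|\arg z|\le\pi/4$ and $m_\nu\sim-\nu e^{-z}/z$ in $|\arg(-z)|\le\pi/4$, uniformly in $\nu$. If $m$ had no zero, Hadamard's theorem would make it the exponential of an affine function, which contradicts the first formula. Zeros are simple by (3.5), and non-real because $m>0$ on $\mathbf R$. The rest follows from the two asymptotic formulas, compactness and Cauchy's estimates. **Q.E.D.**

**Definition 3.1** *An arc is a curve $y=\sqrt{\tau+ih(\tau)}$, $0\le\tau\le T\le\infty$, where $h$ is real and Lipschitz and $h(0)=0$. A contour is the union of an arc (its right half) and the negative of an arc (its left half), oriented from left to right.*

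Our contours depend on $\gamma$, but their Lipschitz constants stay bounded. We always write $\tau=\operatorname{Re}y^2$, and $\tau'=\operatorname{Re}\xi^2$ for a second point $\xi$. Thus $|y|^2\asymp\tau$ and $|dy|\asymp\tau^{-1/2}d\tau$.

The equation $L\phi=0$ has the solutions $\phi_\pm(y)=\int_0^\infty t^{2\nu-1}e^{-t^2\pm2ty}dt$. They are positive for real $y$ and $\nu>0$, and $\phi_+'\phi_--\phi_+\phi_-'=\Gamma(\nu)\Gamma(\nu+\frac12)e^{y^2}$. As $y\to\infty$ in $|\arg y|\le\pi/4-c$, the standard asymptotics of parabolic cylinder functions [O] give

$$\phi_+\sim\sqrt\pi\,y^{2\nu-1}e^{y^2},\qquad\phi_-\sim\Gamma(2\nu)(2y)^{-2\nu},\qquad|\phi_-'/\phi_-|\le C/|y|,\tag{3.6}$$

uniformly for $\nu$ near $\nu_0$. Let $c_\nu=4\nu/[\Gamma(\nu)\Gamma(\nu+\frac12)]$. On a contour define

$$\mathcal R\psi(y)=c_\nu\phi_-(y)\int_{\rm left\ end}^y\phi_+\psi e^{-\xi^2}d\xi+c_\nu\phi_+(y)\int_y^{\rm right\ end}\phi_-\psi e^{-\xi^2}d\xi .\tag{3.7}$$

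Then $L\mathcal R\psi=-4\nu\psi$. Let $\mathcal G(y,\xi)$ be the kernel of $\mathcal R$, and let $a=\operatorname{Re}\nu$. By (3.6),

$$|\mathcal G(y,\xi)|\le C\begin{cases}(1+\tau)^{-a}(1+\tau')^{a-1/2}&\text{(i) same half, }\tau'\le\tau,\\(1+\tau)^{-1/2}e^{\tau-\tau'}&\text{(ii) same half, }\tau'\ge\tau,\\(1+\tau)^{-a}e^{-\tau'}&\text{(iii) opposite halves.}\end{cases}\tag{3.8}$$

The integrals of these three bounds against $|d\xi|$ are at most $C$, $C(1+\tau)^{-1}$ and $C(1+\tau)^{-a}$, respectively.

Let $W_+=(1+\tau)^{a-1/2}e^\tau$ on the right half and $W_+=(1+\tau)^{-a}$ on the left half. Define $W_-$ with the halves exchanged. Then $|\phi_\pm|\le CW_\pm$ and $W_+W_-=(1+\tau)^{-1/2}e^\tau$, and $W_+/W_-$ increases along the contour. Together with (3.8), this gives

$$|\mathcal G(y,\xi)|\le C(1+\tau')^{-1/2}\min\left\{1,\frac{W_+(y)}{W_+(\xi)},\frac{W_-(y)}{W_-(\xi)}\right\}.\tag{3.9}$$

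We call a family of solutions of (3.2) *normalized* if $\log v(0)\to0$ and $v'(0)\to0$. At $\gamma=0$ the equation is linear and has the solution $1$. By analytic dependence on initial data and parameters, a normalized family extends to any fixed disc in the $y$-plane for small $\gamma$, and tends to $1$ there. It is holomorphic in $\gamma$ if $v(0)$ and $v'(0)$ are. Statements "for bounded $y$" refer to this extension.

**Lemma 3.3** *Let $v_1,v_2$ be normalized solutions along a bounded contour. Put $d=v_1-v_2$ and write $g(v_1^{-\kappa}-v_2^{-\kappa})=qd$. Suppose that*

$$\int|q|(1+\tau)^{-1/2}|dy|\to0.\tag{3.10}$$

*Then $d-\mathcal R(qd)=A_+\phi_++A_-\phi_-$ with constants $A_\pm$, and:*

*(a) $|d-A_+\phi_+-A_-\phi_-|\le o(1)(|A_+|W_++|A_-|W_-)$ on the contour;*

*(b) $d=A_+\phi_++A_-\phi_-+o(|A_+|+|A_-|)$ for bounded $y$;*

*(c) if $d=O(1)$ and $\tau\ge T\to\infty$ at both ends, then $|A_\pm|\le CT^{1/2}e^{-T}$.*

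**Proof.** The function $d-\mathcal R(qd)$ is annihilated by $L$. By (3.9) and (3.10), the map $d\mapsto\mathcal R(qd)$ has norm $o(1)$ in the supremum norm weighted by any nonzero nonnegative combination of $W_+$ and $W_-$. This proves (a). Differentiating (3.7) gives the same bound for the derivative at $y=0$. On a fixed disc, $d$ solves $Ld+4\nu qd=0$ with $q=O(\kappa)$, so (b) follows.

For (c), at the right end we have $|\phi_+|\ge cW_+\ge cT^{-1/2}e^T$ and $W_-\le1$. Hence (a) gives $|A_+|\le CT^{1/2}e^{-T}(1+|A_-|)$. Combine this with the corresponding inequality at the left end. **Q.E.D.**

## 4 Construction of the Value Function

Let $\vartheta_+=0$, $\vartheta_-=\pi$ and $S_\pm=\{0<|\gamma|<\gamma_0,\ |\arg\gamma-\vartheta_\pm|<\pi/2+\alpha\}$. For $\gamma\in S_\pm$, call $\vartheta$ an *allowed direction* if

$$|\vartheta-\vartheta_\pm|\le2\alpha,\qquad|\vartheta-\arg\gamma|<\pi/2-\alpha/2 .$$

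These directions form a nonempty interval. For each of them, the line $\{y:\epsilon y^2\in e^{i\vartheta}[0,\infty)\}$ is a contour.

**Lemma 4.1** *If $\gamma_0$ is small, then for $\gamma\in S_\pm$ equation (3.2) has a normalized solution $v^\pm$ on the union of these lines, holomorphic in $\gamma$. Where $\epsilon y^2$ is bounded, $v^\pm/m(\epsilon y^2)\to1$ uniformly. For real $\gamma\in S_\pm$, $v^\pm$ is positive on $\mathbf R$ and $\log v^\pm\le C+C|\gamma|y^2$.*

**Proof.** On these lines $Z=\epsilon(y+B)^2$ lies in $\Sigma_\pm$, and $1+|Z|\asymp1+|\epsilon|\tau$. Define

$$\hat v=m_\nu(Z),\ \ \omega=(1+|\epsilon|\tau)^{-1/2}\ \text{ for }S_+;\qquad\hat v=m_\nu(Z)^{1-\delta},\ \ \omega=1+|\epsilon|\tau\ \text{ for }S_- .$$

By (3.5), the residual $\mathcal E=L\hat v+4\nu g\hat v^{-\kappa}$ is

$$\mathcal E=\hat v''+2B\hat v'+\begin{cases}4\nu g(\hat v^{-\kappa}-1)&\text{for }S_+,\\4\nu\delta\,(g/m_\nu(Z)-1)\hat v&\text{for }S_-.\end{cases}$$

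Since $Z'^2=4\epsilon Z$ and $Z''=2\epsilon$, Lemma 3.2 gives

$$|\mathcal E|\le C|\epsilon|^{1/2}\omega|\hat v|,\qquad|g\hat v^{-1-\kappa}|\le C\omega.\tag{4.1}$$

We claim that on each line

$$\int|\mathcal G(y,\xi)|\,\omega(\xi)|\hat v(\xi)|\,|d\xi|\le C|\hat v(y)|.\tag{4.2}$$

For $S_+$ we have $|\hat v|\asymp(1+|\epsilon|\tau)^{-a}$. Part (i) of (3.8) contributes at most $C(1+\tau)^{-a}\min(1+\tau,1/|\epsilon|)^a$. Part (ii) contributes at most $C|\hat v(y)|$, and part (iii) at most $C(1+\tau)^{-a}$. This proves (4.2).

For $S_-$, Lemma 3.2 shows that on each half line

$$\log|\hat v|=a_1\tau+a_2\sqrt\tau-\operatorname{Re}(1-\delta)\log(1+|\epsilon|\tau)+O(1),$$

with constants $a_1\asymp|\epsilon|$ and $a_2=O(\epsilon)$. So, for $y,\xi$ on the same half,

$$|\hat v(\xi)|\le Ce^{-c|\epsilon|(\tau-\tau')}|\hat v(y)|\quad(\tau'\le\tau),\qquad\omega|\hat v|(\xi)\le Ce^{C|\epsilon|(\tau'-\tau)}\omega|\hat v|(y)\quad(\tau'\ge\tau).$$

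In particular $c\le|\hat v|\le\omega|\hat v|\le Ce^{C|\epsilon|\tau}$. Splitting at $\tau'=\tau/2$, we see that the integral of bound (i) against $e^{-c|\epsilon|(\tau-\tau')}|d\xi|$ is at most $C/\omega(y)$. Hence part (i) contributes at most $C|\hat v(y)|$. Parts (ii) and (iii) contribute at most $C\omega|\hat v|(y)/(1+\tau)$ and $C$. This proves (4.2) again.

Consider the map

$$v\mapsto\hat v+\mathcal R\big[\mathcal E/(4\nu)+g(v^{-\kappa}-\hat v^{-\kappa})\big]$$

on functions with $|v/\hat v-1|\le1/2$ which are continuous on the union of the lines and holomorphic inside it. By Cauchy's theorem, the integrals to infinity do not depend on the line. By (4.1) and (4.2), the map has Lipschitz constant $O(\kappa)$ in the norm $\sup|v/\hat v|$, and its values are within $O(|\epsilon|^{1/2})$ of $\hat v$. Its fixed point is a normalized solution with the stated bounds. The iterates starting from $\hat v$ are holomorphic in $\gamma$ on a locally fixed line. For real $\gamma$ they are real on $\mathbf R$. **Q.E.D.**

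**Theorem 4.1 (Verification Theorem)** *Let $\gamma\ne0$ be real and small. Define $F$ by (3.1) with $v=v^\pm$, according to the sign of $\gamma$. If $|\rho|=1$, we may instead take $v=\bar v$. Then (2.7) is optimal and*

$$V^\gamma(x,r)=\big(x^\gamma F(r)^{1-\gamma}-\beta^{-1}\big)/\gamma.\tag{4.3}$$

*For $\gamma=0$, the policy (2.7) with $F=1/\beta$ is optimal.*

**Proof.** In each case $F$ is a positive solution of (2.6) with $\log F\le C+C|\gamma|r^2$. Let $x^*$ be the wealth under (2.7), $C^*=c^*x^*$, and $Y_t=e^{-\beta t}(C_t^*)^{\gamma-1}$. By Ito's rule and (2.5), $Yx^*+\int YC^*dt$ is a local martingale. (For $\gamma=0$ it is constant.) Ito's rule and (2.7) give the diffusion coefficients of $Y$, and this local martingale property then fixes its drift:

$$\frac{dY}{Y}=-r\,dt-\theta\,dw_1+(1-\gamma)\sqrt{1-\rho^2}\,\sigma_2\frac{F'}F\,dw_2 .$$

It follows that $Yx+\int Ycx\,dt$ is a nonnegative local martingale for every admissible control. Therefore $E\int_0^\infty Y_tc_tx_t\,dt\le Y_0x$.

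The process $N_t=Y_tx_t^*\exp(\int_0^tc^*ds)/(Y_0x)$ is a stochastic exponential whose integrands are continuous functions of $r_t$. Girsanov's transformation by $N$ changes the drift of $r_t$ to $b_\gamma+(1-\delta)\sigma_2^2F'/F$. The diffusion with this drift has scale density

$$F^{-2(1-\delta)}\exp\Big(-2\sigma_2^{-2}\int b_\gamma\,dr\Big),$$

which tends to infinity as $|r|\to\infty$ if $\gamma$ is small. So this diffusion is recurrent and does not explode. Stopping at the exits from $[-n,n]$ and letting $n\to\infty$ shows that $N$ is a martingale. Writing $\tilde E$ for expectation under the new drift, we get by recurrence

$$E\int_0^TY_tC_t^*dt=Y_0x\,\tilde E\left[1-e^{-\int_0^Tdt/F(r_t)}\right]\to Y_0x\qquad(T\to\infty).$$

By concavity, $e^{-\beta t}U_\gamma(c_tx_t)\le e^{-\beta t}U_\gamma(C_t^*)+Y_t(c_tx_t-C_t^*)$. The right side is integrable, so the objective is well defined and (2.7) is optimal. Since $Y_tC_t^*=e^{-\beta t}(C^*_t)^\gamma$, formula (4.3) follows. **Q.E.D.**

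**Lemma 4.2** *As $\gamma\to0$ through real values, there are asymptotic expansions*

$$V^\gamma(x,r)\sim\sum_{n\ge0}V_n(x,r)\gamma^n,\qquad c^*(r)\sim\sum_{n\ge0}c_n(r)\gamma^n.\tag{4.4}$$

*The $V_n$ are polynomials in $\log x$ and $r$, and the $c_n$ are polynomials in $r$. Moreover $V_0=V^0$ and $c_0=\beta$.*

**Proof.** The operator $\partial_y^2-2y\partial_y-4\nu_0$ is invertible on the polynomials of degree at most $2n$. Hence (3.2) has a formal solution $\sum\pi_n(y)\gamma^n$ with $\pi_0=1$ and $\deg\pi_n\le2n$. Let $v_N$ be its sum over $n\le N$. The residual of $v_N$ is bounded and holomorphic in $\gamma$ when $|\gamma|(1+y^2)$ is small, and it vanishes to order $N+1$ at $\gamma=0$. By Schwarz's lemma it is $O(|\gamma|^{(N+1)/2})$ on the real interval $|y|\le y_1=|\gamma|^{-1/4}$.

On this interval $d=v^\pm-v_N$ is bounded and satisfies

$$d''-2yd'-(4\nu_0+o(1))d=O(|\gamma|^{(N+1)/2}).$$

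Since $(\partial_y^2-2y\partial_y)e^{y^2/2}\le1$, the functions

$$\pm C\left[|\gamma|^{(N+1)/2}+e^{-y_1^2/2}\big(e^{y^2/2}+1/\nu_0\big)\right]$$

are a supersolution and a subsolution which enclose $d$ at $\pm y_1$. By the maximum principle, $d=O(|\gamma|^{(N+1)/2})$ for bounded real $y$. As $N$ is arbitrary, $v^\pm\sim\sum\pi_n\gamma^n$.

Now (3.1) and (4.3) give (4.4) with polynomial coefficients. The expansion $G\sim\beta^{-1}+\gamma G_1+\cdots$ solves (2.5) formally, and the terms of order $\gamma$ say that $G_1$ solves (2.4). That equation has only one polynomial solution. Hence $V_0=\beta^{-1}\log x+W=V^0$. **Q.E.D.**

## 5 The Effect of a Complex Zero

Put $\ell=\log(1/|\epsilon|)$ and $\Lambda=\sqrt\ell$. A *region* is the union of all contours lying between two bounded contours with the same ends. A single bounded contour is a region. If $\psi$ is continuous on a region and holomorphic inside it, then $\mathcal R\psi$ does not depend on the contour used.

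**Lemma 5.1** *Suppose that $\epsilon y^2$ is bounded on a region, and that $\log\bar v$, continued from its small value at $y=0$, has bounded imaginary part there. Suppose also that, for some $\tau_\pm\asymp1/|\epsilon|$,*

$$|\bar v|\ge c|\epsilon|(\Lambda+|\tau-\tau_\pm|)\tag{5.1}$$

*on the right and left halves, respectively. Then for small $\gamma$ the equation*

$$v=\bar v+\mathcal R[g(v^{-\kappa}-1)]\tag{5.2}$$

*has a unique solution on the region with $|v/\bar v-1|\le1/2$. It is a normalized solution of (3.2), and $v-\bar v=O(\epsilon)$.*

**Proof.** By (3.8) and (3.9), along any contour in the region

$$|\mathcal R\psi|\le C\sup_{\tau\le\tau_\pm/2}|\psi|+C|\epsilon|\int|\psi|\,d\tau,\tag{5.3}$$

where both halves are included. If $|v/\bar v-1|\le1/2$, then $\psi=g(v^{-\kappa}-1)$ satisfies

$$|\psi|\le C|\kappa|\min\Big\{\ell,\ 1+\big|\log(|\epsilon|\,|\tau-\tau_\pm|)\big|\Big\}.\tag{5.4}$$

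The logarithm is integrable, so (5.3) gives $\mathcal R\psi=O(\epsilon)$. This is $o(|\bar v|)$ by (5.1). Also $|\partial\psi/\partial v|\le C/(\Lambda+|\tau-\tau_\pm|)$. By (5.3), the right side of (5.2) therefore has Lipschitz constant $O(\epsilon\ell)$ in the supremum norm, and the contraction principle applies. Differentiating (3.7) at $0$ shows that the solution is normalized. **Q.E.D.**

Fix $M>\mu$ so that all zeros of $m$ in $|z|\le M$ have modulus $\mu$. Let $\vartheta$ differ from the arguments of these zeros, and let $|\arg\gamma-\vartheta|\le\pi/2-c$. By (3.4), Lemma 5.1 applies to the segment $\{y:\epsilon y^2\in[0,Me^{i\vartheta}]\}$. Denote the solution by $v^\vartheta$. Parametrizing the segment by $[-1,1]$, we see from the iteration that $v^\vartheta$ is holomorphic in $\gamma$.

**Lemma 5.2** *The following estimates hold for bounded $y$.*

*(a) If $\vartheta$ is an allowed direction for $\gamma\in S_\pm$, then*

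$$|v^\pm-v^\vartheta|\le C|\epsilon|^{-1/2}\exp\big(-\operatorname{Re}(Me^{i\vartheta}/\epsilon)\big).$$

*(b) Suppose $v^\vartheta$ and $v^{\vartheta'}$ are defined, and let $z'=M'e^{i\vartheta'}$ with $0<M'<M$. Suppose the closed triangle with vertices $0,z',Me^{i\vartheta}$ contains no zero of $m$. Suppose also that $z'$ and $Me^{i\vartheta}-z'$ make angles at most $\pi/2-c$ with $\gamma$. Then*

$$|v^\vartheta-v^{\vartheta'}|\le C|\epsilon|^{-1/2}\exp\big(-\operatorname{Re}(z'/\epsilon)\big).$$

**Proof.** In (b), the preimage of the triangle under $y\mapsto\epsilon y^2$ is a region to which Lemma 5.1 applies. By uniqueness, its solution extends $v^\vartheta$. So in both cases the two solutions are defined on a common segment, namely the preimage of $[0,Me^{i\vartheta}]$ or of $[0,z']$. On it both are $m(\epsilon y^2)(1+o(1))$, with the same branch of the logarithm. Hence $q=O(\epsilon)$, and the integral in (3.10) is $O(\epsilon\ell)$. Apply Lemma 3.3 (b) and (c). **Q.E.D.**

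If a zero lies between the two directions, the difference is larger, and we can find its leading term.

**Theorem 5.1** *Let $|\rho|<1$, and let $z_1$ be a zero of $m$ with $|z_1|=\mu$. Let $\vartheta<\arg z_1<\vartheta'$ be so close that $M\cos(\vartheta'-\vartheta)>\mu$ and that $z_1$ is the only zero in the wedge $\{|z|\le M,\ \vartheta\le\arg z\le\vartheta'\}$. Then there are constants $A\ne0$ and $A_1$ such that*

$$v^{\vartheta'}(y)-v^\vartheta(y)=A\,\epsilon^{\nu_0+3/2}e^{-z_1/\epsilon}\sum_\pm e^{\mp A_1/\sqrt\epsilon}\big(\phi_\pm(y)+o(1)\big),\tag{5.5}$$

*uniformly for bounded $y$ and for $\arg\gamma$ in compact subsets of $(\vartheta,\vartheta')$.*

**Proof.** We write $y=\pm\sqrt s$ on the two halves, $z=\epsilon s$ and $\eta=\sqrt\epsilon$. Note that $\kappa/\epsilon\to(1-\rho^2)/\epsilon_1\ne0$.

*Step 1: contours which pass close to the zero.* Since $z_1$ is simple, (3.4) and the implicit function theorem show that $\bar v(\pm\sqrt s)$ has exactly one zero $s_\pm$ with $z$ in the wedge. Moreover $\epsilon s_\pm$ is one holomorphic function evaluated at $\pm\eta$. Thus

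$$s_\pm=z_1/\epsilon\pm A_1/\eta+A_2+o(1)\tag{5.6}$$

for some constants $A_1,A_2$. On the wedge

$$\bar v(\pm\sqrt s)=\epsilon(s-s_\pm)h_\pm(s),\qquad h_\pm(s)-\frac{m(z)}{z-z_1}\to0\ \text{ uniformly}.\tag{5.7}$$

In particular $\log h_\pm$ is bounded.

Let $P_\pm=s_\pm-\Lambda$. For each half, consider the upper and lower polygons in the $s$-plane

$$0\to P_\pm\to s_\pm+i\Lambda\to Me^{i\vartheta'}/\epsilon,\qquad0\to P_\pm\to s_\pm-i\Lambda\to Me^{i\vartheta}/\epsilon .$$

They are graphs with bounded slopes, because $M\cos(\vartheta'-\vartheta)>\mu$. We call their parts after $P_\pm$ the *tails*.

The set between the upper polygon and the segment $[0,Me^{i\vartheta'}/\epsilon]$ avoids the downward vertical ray from $s_\pm$. On this set $|s-s_\pm|\ge c(\Lambda+|\tau-\tau_\pm|)$, where $\tau_\pm=\operatorname{Re}s_\pm$. By (5.7), Lemma 5.1 applies, and it extends $v_1=v^{\vartheta'}$ to the upper polygons. In the same way $v_2=v^\vartheta$ extends to the lower polygons. Put

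$$\psi_i=g(v_i^{-\kappa}-1)=O(\epsilon\ell),\qquad E_i=v_i-\bar v=\mathcal R\psi_i=O(\epsilon).$$

*Step 2: the common part.* Both solutions are defined on the contour from $-\sqrt{P_-}$ through $0$ to $\sqrt{P_+}$. There $|q|\le C/(\Lambda+|\tau-\tau_\pm|)$, so the integral in (3.10) is $O(\epsilon\ell)$ and Lemma 3.3 applies. Subtracting the two equations (5.2), we find

$$A_+=c_\nu\left[\int_{\rm upper\ tail}\psi_1\frac{\phi_-(\sqrt s)}{2\sqrt s}e^{-s}ds-\int_{\rm lower\ tail}\psi_2\frac{\phi_-(\sqrt s)}{2\sqrt s}e^{-s}ds\right].\tag{5.8}$$

The same formula on the left half gives $A_-$. From $\psi_i=O(\epsilon\ell)$ we get $A_\pm W_\pm(\pm\sqrt{P_\pm})=O(\epsilon^2\ell)$. In particular both constants are exponentially small. Lemma 3.3 (a) now yields

$$E_1-E_2=O(\epsilon^2\ell)\quad\text{at }y=\pm\sqrt{P_\pm}.\tag{5.9}$$

*Step 3: the nonlinear term shifts the zero by a bounded amount.* Let $E_\pm=E_1(\pm\sqrt{P_\pm})$. In $E_\pm=\mathcal R\psi_1(\pm\sqrt{P_\pm})$, parts (ii) and (iii) of (3.8) contribute $o(\epsilon)$. In part (i) put $s=tP_\pm$ with $0<t<1$. By (3.6), the kernel $\mathcal G\,d\xi$ tends to $\nu_0t^{\nu_0-1}dt$. By (3.8), it is dominated by $C(t^{\nu_0/2-1}+t^{-1/2})dt$. By (5.4), $|\psi_1/\kappa|\le C(1+|\log(1-t)|)$. Dominated convergence gives

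$$E_\pm/\kappa\to-\nu_0\int_0^1t^{\nu_0-1}e^{-z_1t}\log m(z_1t)\,dt .$$

The limit is the same for both signs. The function $\tilde v_\pm=\bar v(\pm\sqrt s)+E_\pm$ has a factorization like (5.7), with its zero at

$$\tilde s_\pm=s_\pm-\frac{E_\pm}{\epsilon\,m'(z_1)}+o(1)=\frac{z_1}\epsilon\pm\frac{A_1}\eta+A_3+o(1).\tag{5.10}$$

The constant $A_3$ does not depend on the sign.

We next compare $v_i$ with $\tilde v_+$ on the right tails. There the second term in the formula (3.7) for $E_i$ is $O(\epsilon^2\ell)$. In the first term, the integral from $\sqrt{P_+}$ to $\sqrt s$ contributes $O(\epsilon^2\ell|s-P_+|)$. What remains is the value of the first term at $\sqrt{P_+}$, which is $O(\epsilon)$, multiplied by

$$\phi_-(\sqrt s)/\phi_-(\sqrt{P_+})=1+O(\epsilon|s-P_+|).$$

Together with (5.9), this gives on the tails

$$|v_i-\tilde v_+|\le C|\epsilon|^2\ell\,(1+|s-P_+|).$$

On the other hand $|\tilde v_+|\ge c|\epsilon|(1+|s-P_+|)$ there, since $\tilde s_+-s_+$ is bounded. Hence $\log v_i=\log\tilde v_++O(\epsilon\ell)$, where $\log\tilde v_+$ is continued along each tail from the value of $\log v_1$ at $P_+$. Consequently

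$$\psi_i=-\kappa g\log\tilde v_++O(\epsilon^2\ell^2).\tag{5.11}$$

*Step 4: the jump of the logarithm.* Put $\chi(s)=g(\sqrt s)\phi_-(\sqrt s)/(2\sqrt s)$. On and between the tails, $|\chi|\asymp|\epsilon|^{\nu_0+1/2}$ and $\chi'/\chi=O(\epsilon)$. Insert (5.11) in (5.8). The error term contributes at most

$$C|\epsilon|^2\ell^2e^\Lambda\,|\chi(\tilde s_+)e^{-\tilde s_+}|=o\big(|\kappa\chi(\tilde s_+)e^{-\tilde s_+}|\big).$$

For the main term, join the far ends of the two tails by a segment. On it $\operatorname{Re}(s-\tilde s_+)\ge c/|\epsilon|$, so its contribution is negligible. Cut the enclosed polygon along the horizontal ray from $\tilde s_+$ to the right. The value of $\log\tilde v_+$ above the cut minus its value below is $-2\pi i$. By Cauchy's theorem, the main term is $2\pi i\,c_\nu\kappa\int\chi e^{-s}ds$, taken along the cut. Therefore

$$A_+=2\pi i\,c_\nu\kappa\,\chi(\tilde s_+)e^{-\tilde s_+}(1+o(1)),$$

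where

$$\chi(\tilde s_+)\sim\Gamma(2\nu_0)\,2^{-2\nu_0-1}e^{-z_1}(\epsilon/z_1)^{\nu_0+1/2}.$$

On the left half $B$ is replaced by $-B$ in $\chi$, which does not change this equivalent. So $A_-$ has the same form, with $\tilde s_-$ in the exponent. Now (5.5) follows from (5.10) and Lemma 3.3 (b). **Q.E.D.**

## 6 Convergence and Divergence of the Expansion

We use two classical results; see [L].

*The Ramis-Sibuya theorem.* Let finitely many open sectors cover a punctured disc about $0$. Suppose each carries a bounded holomorphic function, and these functions differ by $O(e^{-c/|\gamma|})$ on the overlaps. Then they have a common asymptotic series $\sum f_n\gamma^n$, and on closed subsectors the remainder after $N$ terms is at most $C^{N+1}N!|\gamma|^N$.

*Watson's theorem.* Suppose a holomorphic function $f$ satisfies such bounds on a sector of opening greater than $\pi$. Then $\mathcal B(\zeta)=\sum f_n\zeta^n/n!$ continues analytically along the bisecting ray with at most exponential growth, and $f(\gamma)=\int_0^\infty e^{-t}\mathcal B(\gamma t)dt$ for small $\gamma$ on that ray.

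**Theorem 6.1** *Consider the problem (2.1)–(2.3) and the expansion (4.4). Fix any $x>0$ and $r\in\mathbf R$, and let $K=\sigma_2^2/(4k^2\sigma_1^2\mu)$.*

*(a) If $|\rho|=1$, the series $\sum V_n\gamma^n$ converges to $V^\gamma$ for all small real $\gamma$.*

*(b) If $|\rho|<1$, then $\limsup_n(|V_n|/n!)^{1/n}=K$. In particular the series diverges for every $\gamma\ne0$.*

*(c) If $|\rho|<1$ and $K'>K$, there is $C$ such that, for all $N$ and all small real $\gamma$,*

$$\Big|V^\gamma-\sum_{n<N}V_n\gamma^n\Big|\le C\,N!\,(K'|\gamma|)^N.$$

*(d) For every $\rho\in[-1,1]$, the series $\mathcal B(\zeta)=\sum V_n\zeta^n/n!$ continues analytically along the real axis, and $V^\gamma=\int_0^\infty e^{-t}\mathcal B(\gamma t)dt$ for all small real $\gamma$.*

*The same statements hold for the optimal consumption rate $c^*(r)$ and its coefficients $c_n(r)$.*

**Proof.** For a normalized solution $v$, define $F$ by (3.1) at $y=y(r,\gamma)$. Let $f[v]$ be either $x^\gamma F^{1-\gamma}$ or $1/F$. Then $f[v]$ is bounded, and

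$$f[v_1]-f[v_2]=(C_0+o(1))\,(v_1-v_2)(y(r,\gamma)),\tag{6.1}$$

with $C_0=1/\beta$ or $C_0=-\beta$. By Theorem 4.1, for real $\gamma$ the quantity $f[v^\pm]$ equals $\beta^{-1}+\gamma V^\gamma$ or $c^*$. Let $\sum f_n\gamma^n$ be its asymptotic series.

*Proof of (a).* By Theorem 4.1 we may use $\bar v$, and $f[\bar v]$ is holomorphic near $\gamma=0$ by (3.3).

*Proof of (d).* On the upper component of $S_+\cap S_-$, the direction $2\alpha$ is allowed for $S_+$ and $\pi-2\alpha$ is allowed for $S_-$. Apply Lemma 5.2 (a) to each of them, and Lemma 5.2 (b) to the pair, with $M'$ small. This gives $f[v^+]-f[v^-]=O(e^{-c/|\gamma|})$. The lower component is treated in the same way. The Ramis-Sibuya theorem gives factorial remainder bounds for $f[v^\pm]$. These bounds persist, with another constant, after subtracting $f_0$ and dividing by $\gamma$. Since $S_\pm$ have opening $\pi+2\alpha$, Watson's theorem gives (d).

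*Proof of (c).* Choose finitely many directions $0=\vartheta_0<\vartheta_1<\dots<\vartheta_J=2\pi$. We require that they include $\pi$, avoid the arguments of the zeros of modulus $\mu$, and separate these zeros. Take the mesh so small that each consecutive pair falls under Theorem 5.1 or under Lemma 5.2 (b). In the latter case we take $M'=(M+\mu)/2$ and require $M'\cos(\vartheta_{j+1}-\vartheta_j)>\mu$.

Let $\alpha_j\in(\vartheta_j,\vartheta_{j+1})$ be the argument of the zero if there is one, and the midpoint otherwise. Put $\Delta_j=f[v^{\vartheta_{j+1}}]-f[v^{\vartheta_j}]$. We have $1/\epsilon=1/(\epsilon_1\gamma)+O(1)$ and $K=\epsilon_1/\mu$. Hence on the ray $\arg\gamma=\alpha_j$,

$$|\Delta_j(\gamma)|\le Ce^{-1/(K'|\gamma|)}\tag{6.2}$$

for every $K'>K$. If the $j$-th interval contains no such zero, (6.2) holds even for some $K'<K$.

Cut a small disc along these rays, and let $I_j$ be the cuts, oriented outward. Let $f=f[v^{\vartheta_j}]$ on the piece containing the direction $\vartheta_j$. Adding Cauchy's formulas for the pieces, we get

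$$f(\gamma)=f_*(\gamma)+\sum_j\frac1{2\pi i}\int_{I_j}\frac{\Delta_j(t)}{t-\gamma}dt,\tag{6.3}$$

where $f_*$ is holomorphic in the disc. Now use

$$\frac1{t-\gamma}=\sum_{n<N}\frac{\gamma^n}{t^{n+1}}+\frac{(\gamma/t)^N}{t-\gamma}.$$

For real $\gamma$ we have $|t-\gamma|\ge c|t|$ on the cuts. By (6.2), $f$ has an expansion whose remainder after $N$ terms is at most $CN!(K'|\gamma|)^N$. By Lemma 5.2 (a), for real $\gamma$ the difference $f-f[v^\pm]$ is $O(e^{-1/(K'|\gamma|)})$, which obeys the same bound for every $N$. So the expansion is $\sum f_n\gamma^n$, and (c) follows. The shift of index from $f_n$ to $V_n$ is absorbed because $K'>K$ is arbitrary.

*Proof of (b).* From (6.3) we obtain

$$\sum_n\frac{f_n}{n!}\zeta^n=\text{entire function}+\sum_jB_j(\zeta),\qquad B_j(\zeta)=\frac1{2\pi i}\int_{I_j}\Delta_j(t)e^{\zeta/t}\frac{dt}t .$$

By (6.2), $B_j$ is holomorphic in the half plane $\operatorname{Re}(\zeta e^{-i\alpha_j})<1/K$. It is holomorphic in a larger half plane if the $j$-th interval contains no zero. Thus the radius of convergence is at least $1/K$.

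Take an interval which contains a zero $z_1$, and put $\zeta_1=z_1/\epsilon_1$, so that $|\zeta_1|=1/K$. The terms belonging to all other intervals are holomorphic at $\zeta_1$. It remains to show that the term $B_j$ of this interval is singular there.

By (5.5) and (6.1), $|\Delta_j(t)e^{\zeta_1/t}|\le e^{C/\sqrt{|t|}}$ on closed subsectors of $\vartheta_j<\arg t<\vartheta_{j+1}$. There is also a ray $\arg t=\alpha'$ in this sector on which

$$|\Delta_j(t)e^{\zeta_1/t}|\ge c|t|^{\nu_0+3/2}\quad\text{for small }t.\tag{6.4}$$

Indeed, the two numbers $\phi_\pm(y(r,t))$ have positive limits. If $A_1=0$, the two terms in (5.5) therefore cannot cancel. If $A_1\ne0$, choose a ray on which $\operatorname{Re}(A_1/\sqrt t)\ne0$. Then one term dominates the other.

Rotating $I_j$ to this ray changes $B_j$ by an entire function. Put $t=e^{i\alpha'}/u$ and $w=(\zeta_1-\zeta)e^{-i\alpha'}$. The rotated integral is a nonzero multiple of

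$$\hat D(w)=\int_{u_0}^\infty D(u)e^{-wu}du,\qquad D(u)=\Delta_j(t)e^{\zeta_1/t}/u .$$

The function $D$ is holomorphic and bounded by $e^{C\sqrt{|u|}}$ for large $u$ in a sector about the positive axis. Turn the ray of integration about $u_0$. For some $c'>0$, this continues $\hat D$ to $\{w\ne0:|\arg w|\le\pi/2+c'\}$, with $|\hat D(w)|\le Ce^{-u_0\operatorname{Re}w}/|w|$ for large $w$.

Suppose $\hat D$ were holomorphic at $w=0$. The line in the Laplace inversion formula could then be deformed to the two rays $\arg w=\pm(\pi/2+c')$, joined by a small arc to the left of $0$. This path lies in $\operatorname{Re}w\le-c$. It would follow that $|D(u)|\le Ce^{-cu}$ as $u\to+\infty$, which contradicts (6.4).

Hence $\zeta_1$ is a singular point, and the radius of convergence is exactly $1/K$. This says that $\limsup(|f_n|/n!)^{1/n}=K$, and a shift of index does not change that limit. **Q.E.D.**

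**Remark 6.1** *Taking $N=\lfloor1/(K'|\gamma|)\rfloor$ in (c) gives an error $O(|\gamma|^{-1/2}e^{-1/(K'|\gamma|)})$. By (b), the inequality in (c) fails for every $K'<K$. If $\beta=2k$, then $m(z)=(1-e^{-z})/z$ and $\mu=2\pi$, so that $K=\sigma_2^2/(8\pi k^2\sigma_1^2)$.*

## 7 Extensions and Open Problems

The reduction in Lemma 3.1 uses only that $r_t$ and $\theta_t$ are affine functions of one Ornstein-Uhlenbeck factor and that $\theta_t$ is not constant. The proofs therefore also cover the model of Kim and Omberg [KO] with consumption on an infinite horizon, where the interest rate is constant and $\theta_t$ is mean reverting. In (1.1), the ratio $\sigma_2/\sigma_1$ is then replaced by the volatility of $\theta_t$.

Our results are local in $\gamma$. We do not know whether the Borel integral represents the value function for risk aversions far from one. We have also not treated the nonlinear drifts allowed in [P2]. Those drifts are only assumed to be $C^2$, so the interest rate cannot be moved into the complex plane, and a different argument would be needed.

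## References

[CRSS] Canalis-Durand, M., Ramis, J.-P., Schäfke, R. and Sibuya, Y. (2000), Gevrey solutions of singularly perturbed differential equations, *J. Reine Angew. Math.*, **518**, 95-129.

[F-P] Fleming, W. H. and Pang, T. (2004), An application of stochastic control theory to financial economics, *SIAM J. Control Optim.*, **43**, 502-531.

[FlSh] Fleming, W. H. and Sheu, S. J. (1999), Optimal long term growth rate of expected utility of wealth, *Ann. Appl. Probab.*, **9**, 871-903.

[G] Griffiths, R. B. (1969), Nonanalytic behavior above the critical point in a random Ising ferromagnet, *Phys. Rev. Lett.*, **23**, 17-19.

[GHH] Gutekunst, F., Herdegen, M. and Hobson, D. (2025), Optimal investment and consumption in a stochastic factor model, arXiv:2509.09452.

[GR] Guasoni, P. and Robertson, S. (2012), Portfolios and risk premia for the long run, *Ann. Appl. Probab.*, **22**, 239-284.

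[GW] Guasoni, P. and Wang, G. (2020), Consumption in incomplete markets, *Finance and Stochastics*, **24**, 383-422.

[KO] Kim, T. S. and Omberg, E. (1996), Dynamic nonmyopic portfolio behavior, *Review of Financial Studies*, **9**, 141-161.

[KU] Kogan, L. and Uppal, R. (2001), Risk aversion and optimal portfolio policies in partial and general equilibrium economies, NBER Working Paper 8609.

[L] Loday-Richaud, M. (2016), *Divergent Series, Summability and Resurgence II: Simple and Multiple Summability*, Lecture Notes in Mathematics 2154, Springer.

[LP] Lewis, A. L. and Pirjol, D. (2021), Proof of non-convergence of the short-maturity expansion for the SABR model, arXiv:2107.12439.

[MSZ] Mostovyi, O., Sîrbu, M. and Zariphopoulou, T. (2020), On the analyticity of the value function in optimal investment and stochastically dominant markets, arXiv:2002.01084.

[MZ] Mostovyi, O. and Zariphopoulou, T. (2026), High-order expansions of the optimizer map via Bell polynomials, arXiv:2608.08900.

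[N] Nutz, M. (2012), Risk aversion asymptotics for power utility maximization, *Probab. Theory Related Fields*, **152**, 703-749.

[O] Olver, F. W. J. (1974), *Asymptotics and Special Functions*, Academic Press, New York.

[P1] Pang, T. (2004), Portfolio optimization models on infinite-time horizon, *J. Optim. Theory Appl.*, **122**, 573-597.

[P2] Pang, T. (2006), Stochastic portfolio optimization with log utility, *Int. J. Theor. Appl. Finance*, **9**, 869-887.

[W] Wachter, J. A. (2002), Portfolio and consumption decisions under mean-reverting returns: an exact solution for complete markets, *J. Financial and Quantitative Analysis*, **37**, 63-91.

[Z] Zariphopoulou, T. (2001), A solution approach to valuation with unhedgeable risks, *Finance and Stochastics*, **5**, 61-82.
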